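# Uniform Consistency of Optimal Transportation Plans onto a Polytope: A Sharp Tail Threshold

Claude

*Autonomous unpublished manuscript*

Empirical optimal transportation plans are pointwise consistent. We study whether the convergence is uniform when the target is a convex polytope in $\mathbb R^p$, $p\ge2$, with density bounded above and below. Suppose that the source has a positive density which is $O((1+\|x\|)^{-\beta})$ for some $\beta>2p-2$. Then the convergence is almost surely uniform on $\mathbb R^p$ if and only if the limit map is uniformly continuous. Suppose instead that the density has exact order $(1+\|x\|)^{-\beta}$ with $p<\beta\le2p-2$. Then the uniform error exceeds a fixed constant for every sample. If moreover $\beta<2p-2$, the failure occurs at the observations themselves, for any target points chosen independently of them. In particular, for a Student law with $\nu$ degrees of freedom and the uniform law on a cube, the Glivenko–Cantelli theorem on $\mathbb R^p$ holds exactly when $\nu>p-2$.

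AMS subject classifications: 60F15, 49Q22, 62G30.

Key words and phrases: optimal transportation plans, consistency, Glivenko–Cantelli theorem, multivariate ranks, heavy tails.

## 1. INTRODUCTION

Let $P$ and $Q$ be probability measures on $\mathbb R^p$, with $P$ absolutely continuous. There is an essentially unique gradient of a convex function, $H$, which carries $P$ to $Q$ [9]. When second moments are finite, $H$ solves the Monge–Kantorovich problem for the cost $\|x-y\|^2$. With or without moments, we call it the *optimal transportation plan* (o.t.p.) between $P$ and $Q$.

To approximate $H$, one draws a sample $U_1,\dots,U_n$ from $P$, takes $n$ points representing $Q$, and computes the least squares matching $H_n$ between the two sets. Cuesta-Albertos, Matrán and Tuero-Díaz [4, Theorem 4.2] justified this method for two random samples from laws with second moments. They proved that, with probability one, $H_n(x_n)\to H(x)$ whenever observations $x_n$ approach a point $x$ in a certain set of $P$-probability one. The natural strengthening of their result is that
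$$\Delta_n:=\max_{i\le n}\|H_n(U_i)-H(U_i)\|$$
tends to zero. One may also extend $H_n$ to all of $\mathbb R^p$, as in Section 2, and ask the same of the supremum $\Delta_n^*\ge\Delta_n$ of the error.

Later work has gone part of the way. Uniformity on compact sets where the limit is regular is proved in [2, 6, 12]. Hallin, del Barrio, Cuesta-Albertos and Matrán [7] obtained $\Delta_n\to0$ for a spherical target on the unit ball. The closest results are those of Ghosal and Sen [6] and Segers [12]. Under regularity assumptions on $H$, they give uniform convergence on the whole space when the support of $Q$ is compact and *strictly convex*. None of these Glivenko–Cantelli theorems restricts the tails of $P$. Strict convexity excludes the cube, and to our knowledge that case has remained undecided.

We show that for the cube, and for every other polytope, the tails of $P$ matter. The critical decay of the density is $\|x\|^{-(2p-2)}$. Theorem 3.2 is the positive result, and Theorems 4.1 and 5.4 are the lower bounds.

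The following count, which is only a guide to the proofs, explains the exponent. A slab of bounded width orthogonal to an edge has mass of order $T^{p-1-\beta}$ beyond distance $T$ from the origin. A tube of radius $d$ around the edge has mass of order $d^{p-1}$. If one is sent to the other, the transport potential grows by about $Td=T^{(2p-2-\beta)/(p-1)}$ each time $T$ doubles. These increments are summable exactly when $\beta>2p-2$.

We describe three consequences. In all of them $P$ is a nondegenerate $p$-variate Student law with $\nu>0$ degrees of freedom, so that $\beta=p+\nu$, and $Q$ is uniform on $[0,1]^p$. The map $H$ is then smooth and globally Lipschitz for every $\nu$ (Proposition 2.3).

### 1.1. *Uniform Approximation by Simulation*

With two independent random samples, $\Delta_n\to0$ almost surely if $\nu>p-2$. If $\nu<p-2$, then $\Delta_n$ does not tend to zero even in probability. For $p\ge5$ this includes laws satisfying all the hypotheses of [4, Theorem 4.2], so that theorem cannot be made uniform. In high dimension the counterexamples have as many finite moments as one wishes. We do not decide the behaviour of $\Delta_n$ at $\nu=p-2$.

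### 1.2. *Multivariate Ranks*

The vectors $H_n(U_i)$ serve as multivariate ranks, often with Halton points as targets [5]. In [6] the sample is transported to $Q$ itself. For both constructions, $\Delta^*_n\to0$ almost surely if and only if $\nu>p-2$ (Corollary 4.2). Thus the empirical rank function of a Cauchy sample is uniformly consistent in the plane and in no higher dimension. When $\nu<p-2$, no other deterministic grid makes the ranks of the observations uniformly consistent.

### 1.3. *Almost Sure Representations*

Let $X$ have law $P$, let $Q_n$ converge weakly to $Q$, and let $G_n$ be the o.t.p. between $P$ and $Q_n$. Under second moment assumptions, $G_n(X)\to H(X)$ almost surely [4, Theorem 3.4]. By Theorem 4.1, if $\nu\le p-2$ and the $Q_n$ are finitely supported, this convergence never holds in $L^\infty$.

## 2. NOTATION AND PRELIMINARY RESULTS

Throughout, $p\ge2$, $\lambda_p$ is Lebesgue measure, and $K\subset\mathbb R^p$ is a compact convex polytope with nonempty interior and diameter $d_K$. The probability $Q$ is concentrated on $K$, where its density lies between two positive constants. The probability $P$ has a density $f>0$. For some $\beta>p$ we shall assume the first, or both, of the conditions
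$$f(x)\le C(1+\|x\|)^{-\beta},\tag{U}$$
$$f(x)\ge c(1+\|x\|)^{-\beta}.\tag{L}$$
The letters $c,C$ denote positive constants whose values may change. The vectors $U_1,U_2,\dots$ are independent with law $P$, and $P_n$ is the empirical measure of the first $n$.

The following facts are due to McCann [9].

**PROPOSITION 2.1.** *There is exactly one coupling $\mu$ of $P$ and $Q$ with cyclically monotone support. It is the law of $(\nabla\psi(Y),Y)$, where $Y$ has law $Q$ and $\psi$ is convex. Couplings with cyclically monotone supports whose marginals converge weakly to $P$ and $Q$ converge weakly to $\mu$.*

The function $\psi$ is finite on the interior of $K$. We take it lower semicontinuous and equal to $+\infty$ outside $K$. Its conjugate
$$\varphi(x)=\max_{y\in K}\{\langle x,y\rangle-\psi(y)\}$$
is finite everywhere. We let $H(x)$ be a Borel choice of maximizer, so that $H=\nabla\varphi$ almost everywhere and $\mu$ is the law of $(U_1,H(U_1))$.

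Let $Q_n$ be a probability on $K$ and $\mu_n$ an optimal coupling of $P_n$ and $Q_n$. By duality there are numbers $\varphi_n(U_i)$ such that the maximum in
$$\psi_n(y)=\max_{i\le n}\{\langle U_i,y\rangle-\varphi_n(U_i)\}$$
is attained at $i$ whenever $(U_i,y)\in\operatorname{Supp}(\mu_n)$. We extend $\varphi_n$ by $\varphi_n(x)=\max_{y\in K}\{\langle x,y\rangle-\psi_n(y)\}$. This function is *polyhedral*, that is, a maximum of finitely many affine functions. Its subdifferential is the set of maximizers and extends the empirical plan. We put
$$\Delta_n^*=\sup\{\|y-H(x)\|:\ x\in\mathbb R^p,\ y\in\partial\varphi_n(x)\}.$$
Our statements hold for every choice of the dual solution.

To treat the empirical and population problems together, let $\mathcal X_n=\{U_1,\dots,U_n\}$ and $\mathcal X_\infty=\mathbb R^p$, and attach the index $\infty$ to $P,Q,\mu,\varphi,\psi$. Consider the indices $n\le\infty$ for which $\mathcal X_n$ meets the unit ball. Almost surely these are all but finitely many. For $T\ge1$ define the convex, $T$-Lipschitz function
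$$\psi_n^T(y)=\max\{\langle x,y\rangle-\varphi_n(x):\ x\in\mathcal X_n,\ \|x\|\le T\}.$$
Choose $(x_*,y_*)\in\operatorname{Supp}(\mu_n)$ with $\|x_*\|\le1$, and fix the additive constant in the potentials by $\psi_n(y_*)=d_K$. Then
$$\psi_n^T(y_*)=d_K,\qquad 0\le\psi_n^T\le\min(\psi_n,\,2d_KT)\quad\text{on }K.\tag{1}$$

Let $e$ be a unit vector parallel to an edge of $K$. We write $x_e=\langle x,e\rangle$, $\bar x=x-x_ee$, and
$$K_s=\{y:\ y+se\in K,\ y-se\in K\},\qquad s\ge0.$$
If $K$ is given by the inequalities $\langle a_j,y\rangle\le b_j$, then $K_s$ is given by $\langle a_j,y\rangle\le b_j-s|\langle a_j,e\rangle|$. Hence there is $c_K>0$ such that
$$y\in K,\quad\operatorname{dist}(y,K_s)\le c_Ks\quad\Longrightarrow\quad y\in K_{s/2}.\tag{2}$$
We fix $s_*\in(0,1]$, at most a quarter of the length of the shortest edge, and a closed axis-parallel cube $I$ contained in $K_{s_*}$ for every edge direction.

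For $L>0$, $0\le k\le1$ and $T\ge1$, let
$$B(L,k,T)=\{x:\ \|x\|>T,\ |x_e|\le L\|x\|^k\}.$$
Under (U), summation over dyadic shells gives
$$P[B(L,k,T)]\le CL\,T^{k+p-1-\beta},\tag{3}$$
with $C$ independent of $L,k,T$.

A *needle* is a subset of $K$ which is the Minkowski sum of an axis-parallel cube and a segment parallel to an edge of $K$. We call a sequence $\{Q_n\}$ of probabilities on $K$ *regular* if it converges weakly to $Q$ and there is $C$ such that, for all $n$ and all needles $D$,
$$\lambda_p(D)\le C\left(Q_n(D)+n^{-1}\log^p(2n)\right).\tag{4}$$

**PROPOSITION 2.2.** *The following sequences are regular:*

(a) *the constant sequence $Q_n=Q$;*

(b) *almost surely, the empirical measures of an i.i.d. sequence with law $Q$;*

(c) *the empirical measures of a Halton sequence, when $Q$ is uniform on $[0,1]^p$.*

*Proof.* Part (a) is immediate. Needles are polytopes with a bounded number of facets, so their shatter function $S$ grows polynomially. The relative Vapnik–Chervonenkis inequality [1] states that
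$$\Pr\left\{Q(D)-Q_n(D)>t\sqrt{Q(D)}\text{ for some }D\right\}\le4S(2n)\exp(-nt^2/4).$$
Take $t^2=Cn^{-1}\log n$ with $C$ large. Almost surely, for large $n$ and all $D$, we get $Q(D)\le2Q_n(D)+t^2$. This gives (b). In (c), needles are axis-parallel boxes, over which the discrepancy of the Halton sequence is $O(n^{-1}\log^pn)$ [10, Chapter 3]. ∎

The next proposition is needed only to apply Theorem 3.2 to concrete laws. Bounds of this type are due to Kolesnikov [8]. We include a proof, which is Pogorelov's computation [11].

**PROPOSITION 2.3.** *Let $Q$ be uniform on $K$. Let $f=\exp(-V)$, where $V$ is smooth with bounded first and second derivatives. Then $H$ is smooth and Lipschitz on $\mathbb R^p$.*

*Proof.* The source has a smooth positive density on $\mathbb R^p$ and the target is uniform on a convex body. By Caffarelli's regularity theory, in the form given in [3], $\varphi$ is smooth and $\log\det D^2\varphi=-V+\text{const}$.

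Put the origin in the interior of $K$, so that $\varphi(x)\to\infty$ as $\|x\|\to\infty$. For $h>\min\varphi$ let $w=h-\varphi$. Maximize
$$\log w+\log\varphi_{\xi\xi}+\tfrac12\|\nabla\varphi\|^2$$
over $\{w>0\}$ and unit vectors $\xi$. At the maximum, choose coordinates in which $\xi$ is the first basis vector and $D^2\varphi$ is diagonal, with entries $a_1\ge\dots\ge a_p>0$. The first order conditions and the differentiated equation read
$$\frac{\varphi_{11i}}{a_1}=\varphi_i\Big(\frac1w-a_i\Big),\qquad\sum_i\frac{\varphi_{iik}}{a_i}=-V_k,\qquad\sum_i\frac{\varphi_{11ii}}{a_i}=\sum_{i,j}\frac{\varphi_{1ij}^2}{a_ia_j}-V_{11}.$$
Applying $\sum_ia_i^{-1}\partial_{ii}$ to the maximized function, we obtain
$$\begin{aligned}0&\ge-\frac pw-\sum_i\frac{\varphi_i^2}{w^2a_i}+\sum_{i\ge2}\frac{\varphi_{11i}^2}{a_1^2a_i}-\frac{V_{11}}{a_1}+a_1-\langle\nabla V,\nabla\varphi\rangle\\&\ge-\frac{p+2\|\nabla\varphi\|^2}{w}-\frac{\varphi_1^2}{w^2a_1}-\frac{V_{11}}{a_1}+a_1-\langle\nabla V,\nabla\varphi\rangle.\end{aligned}$$
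Since $\nabla\varphi\in K$, it follows that $a_1\le C(1+1/w)$, with $C$ independent of $h$. Therefore $(h-\varphi(x))\|D^2\varphi(x)\|\le C(h-\min\varphi+1)$ for every $x$. Divide by $h$ and let $h\to\infty$. ∎

## 3. UNIFORM CONVERGENCE

The basic lemma says that a bound on the truncated potentials limits the mass available for their further growth.

**LEMMA 3.1.** *Let $n\le\infty$, $M\ge1$, $0\le k\le1$, $s\ge0$ and $\sigma>0$, with $s+2\sigma\le s_*$. Assume that $\psi_n^T\le MT^k$ on $K_s$ for all $T\ge1$.*

(a) *If $x\in\mathcal X_n$, $\|x\|\ge1$, and $\langle x,y\rangle-\varphi_n(x)\ge0$ for some $y\in K_{s+\sigma}$, then $|x_e|\le M\|x\|^k/\sigma$.*

(b) *Let $y\in K_{s+2\sigma}$ and $T\ge1$, and suppose that $\tau:=\psi_n^{2T}(y)-\psi_n^T(y)>0$. Then $B=B(M/\sigma,k,T)$ meets $\mathcal X_n$, and there is a needle $D$ with*
$$Q_n(D)\le P_n(B),\qquad\lambda_p(D)\ge\frac{c\,\sigma\,\tau^p}{M\,T^{k+p-1}}.$$
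*The constant $c$ depends only on $K$ and $I$.*

*Proof.* In (a), the points $y\pm\sigma e$ belong to $K_s$. Hence
$$\pm\sigma x_e\le\langle x,y\pm\sigma e\rangle-\varphi_n(x)\le M\|x\|^k.$$

In (b), a point $x$ attaining $\psi_n^{2T}(y)$ has $\|x\|>T$. It belongs to $B$ by (a) and (1).

The function $u=\psi_n^{2T}-\psi_n^T$ is $3T$-Lipschitz and vanishes at $y_*$, so $\tau\le3Td_K$. Along the segment $y+te$, $|t|\le2\sigma$, both truncated potentials are convex with values in $[0,2MT^k]$. Each is therefore $(2MT^k/\sigma)$-Lipschitz for $|t|\le\sigma$. It follows that $u(y+te)\ge\tau/2$ for
$$|t|\le h:=\frac{\sigma\tau}{8MT^k}\le\frac\sigma4.$$
Put $\theta=\tau/(12Td_K)\le1/4$ and
$$D=(1-\theta)[y-he,\,y+he]+\theta I.$$
This needle lies in the convex set $K_{s+\sigma}$. Its volume is at least $ch\theta^{p-1}$, which is the stated bound.

Each point of $D$ is within $\theta d_K$ of $[y-he,y+he]$, so $u\ge\tau/4$ on $D$. In particular $\psi_n>\psi_n^T$ there. If $(x,w)\in\operatorname{Supp}(\mu_n)$ and $w\in D$, then
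$$\langle x,w\rangle-\varphi_n(x)=\psi_n(w)>\psi_n^T(w)\ge0.$$
Thus $\|x\|>T$, and $x\in B$ by (a). This gives $Q_n(D)\le P_n(B)$. ∎

**THEOREM 3.2.** *Assume (U) with $\beta>2p-2$. If $H$ is uniformly continuous, then, almost surely, $\Delta_n^*\to0$ for every regular sequence $\{Q_n\}$. Conversely, if $\Delta_n^*\to0$ for some realization, then $H$ is uniformly continuous.*

*Proof.* Write $\beta=2p-2+2\eta$. For a fixed Borel set $B$, the sequence $P_n(B)$ is a reversed martingale, so $\Pr\{\sup_nP_n(B)>a\}\le P(B)/a$. Apply this with (3) and the Borel–Cantelli lemma along $T=2^i$. Almost surely, for every edge direction, every integer $L\ge1$ and every rational $k\in[0,1]$, there is $C$ such that
$$P_n[B(L,k,T)]\le CT^{k+p-1-\beta+\eta/2}\qquad\text{for all }n\text{ and all }T\ge1.\tag{5}$$
Fix a realization for which (5) holds and $P_n$ converges weakly to $P$. Fix also a regular sequence $\{Q_n\}$. Constants may depend on these choices, but not on $n$ or $T$.

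*Step 1. For each edge direction and each $s\in(0,s_*]$, the functions $\psi_n$ are uniformly bounded and equicontinuous on $K_s$.*

Suppose that the hypothesis of Lemma 3.1 holds for all large $n$, with fixed parameters and rational $k$. Let $\tau>0$, $B$ and $D$ be as in part (b) of that lemma. Since $B$ contains an observation, $P_n(B)\ge1/n$. By (4), for every $\varepsilon\in(0,1)$,
$$\lambda_p(D)\le C_\varepsilon P_n(B)^{1-\varepsilon}.$$
With $\varepsilon=\eta/(2\beta)$, inequality (5) gives $\lambda_p(D)\le CT^{k+p-1-\beta+\eta}$. Hence $\tau^p\le CT^{2k-\eta}$. As $p\ge2$, we conclude that, on the smaller set in the lemma,
$$\psi_n^{2T}-\psi_n^T\le CT^{k-\eta/p}.\tag{6}$$

Choose an integer $J>p/\eta$ and put $\sigma=s/(2J+2)$. By (1), the hypothesis of the lemma holds on $K_0=K$ with $k=1$. If it holds on $K_{2j\sigma}$ with $k=1-j/J$, where $j<J$, then summing (6) over dyadic $T$ shows that it holds on $K_{2(j+1)\sigma}$ with $k=1-(j+1)/J$. After $J$ steps we reach $k=0$. One more application of (6) gives
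$$0\le\psi_n-\psi_n^T\le CT^{-\eta/p}\quad\text{on }K_s.$$
Since $\psi_n^T$ is $T$-Lipschitz and satisfies (1), the claim follows.

*Step 2. The function $\psi$ is finite on $K_s$, and the oscillation of $\psi_n-\psi$ on $K_s$ tends to zero.*

Let $\tilde\psi$ be the uniform limit on $K_s$ of a subsequence of $\{\psi_n\}$. For almost every interior point $y$ of $K_s$, the pair $(\nabla\psi(y),y)$ belongs to $\operatorname{Supp}(\mu)$. By Proposition 2.1 it is a limit of points of $\operatorname{Supp}(\mu_n)$. Passing to the limit in the subgradient inequality shows that $\nabla\psi(y)$ is a subgradient of $\tilde\psi$ at $y$.

Thus $\tilde\psi-\psi$ is constant on the interior of $K_s$. It is constant on all of $K_s$, because the boundary values of a lower semicontinuous convex function are its limits along segments from the interior. The Arzelà–Ascoli theorem finishes this step.

*Step 3. Conclusion.*

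Suppose that $\Delta_n^*$ does not tend to zero. Along a subsequence there are points $x_n$ and $b_n\in\partial\varphi_n(x_n)$ such that $a_n:=H(x_n)\to a$ and $b_n\to b\ne a$. Put
$$m_n=(2a_n+b_n)/3,\qquad m_n'=(a_n+2b_n)/3.$$
The open segment $(a,b)$ lies in the relative interior of a face of $K$ of positive dimension, possibly $K$ itself. Take $e$ parallel to an edge of that face. By (2), there is $s\in(0,s_*]$ such that $m_n,m_n'\in K_s$ for large $n$.

The convex function $\psi_n-\langle x_n,\cdot\rangle$ attains its minimum over $K$ at $b_n$. Therefore
$$\psi_n(m_n')-\psi_n(m_n)\le\langle x_n,m_n'-m_n\rangle.\tag{7}$$
The convex function $g_n=\psi-\langle x_n,\cdot\rangle+\varphi(x_n)$ vanishes at $a_n$, so $g_n(m_n')\ge2g_n(m_n)$.

Let $\omega$ be the modulus of continuity of $H$. For $r>0$ let $z=x_n+r(m_n-a_n)/\|m_n-a_n\|$. The inequalities $\psi(m_n)\ge\langle z,m_n\rangle-\varphi(z)$ and $\varphi(z)\le\varphi(x_n)+\langle H(z),z-x_n\rangle$ give
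$$g_n(m_n)\ge r\left(\|m_n-a_n\|-\omega(r)\right).$$
For a small fixed $r$ and large $n$, the right side is at least some $c>0$. Consequently
$$\psi(m_n')-\psi(m_n)\ge\langle x_n,m_n'-m_n\rangle+c.$$
Together with (7), this contradicts Step 2.

For the converse, fix $n$. The closed polyhedra on which the affine pieces of $\varphi_n$ are maximal cover $\mathbb R^p$, and any two disjoint ones are at positive distance. Hence there is $r_n>0$ such that two points $x,x'$ at distance less than $r_n$ lie in intersecting polyhedra. The two slopes are subgradients at a common point, so they differ by at most $2\Delta_n^*$. Thus $\|H(x)-H(x')\|\le4\Delta_n^*$. ∎

## 4. A LOWER BOUND FOR THE UNIFORM ERROR

In this section and the next we fix an edge $E$ of $K$. We put the origin at one of its endpoints and orient $e$ so that $y_e\le0$ on $E$.

Let $\xi_0\perp e$ be a unit vector such that $\langle\xi_0,\cdot\rangle$ attains its maximum over $K$ exactly on $E$. On $K$ we have $\max(\|\bar y\|,y_e)\le-C\langle\xi_0,y\rangle$, since by convexity it suffices to check this at the vertices. Hence there is $\rho\in(0,1/4]$ such that, with $N=\{\xi\perp e:\|\xi-\xi_0\|\le2\rho\}$,
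$$\langle\xi,y\rangle\le-\rho\|\bar y\|\quad\text{and}\quad y_e\le C\|\bar y\|\qquad\text{for }\xi\in N,\ y\in K.\tag{8}$$

**THEOREM 4.1.** *Assume (U) and (L) with $p<\beta\le2p-2$. There is $\delta>0$ such that every polyhedral function $\Phi$ on $\mathbb R^p$ satisfies*
$$\operatorname*{ess\,sup}_{x\in\mathbb R^p}\|\nabla\Phi(x)-H(x)\|>\delta.$$
*In particular, $\Delta_n^*>\delta$ for every $n$, every sample and every $Q_n$. The bound also applies to the o.t.p. between $P$ and any finitely supported probability.*

*Proof.* Put $s=s_*$ and $\delta=c_Ks/2$. Suppose that $\|\nabla\Phi-H\|\le\delta$ almost everywhere. We first show that there is $L$ such that
$$|x_e|\le L\quad\text{for almost every }x\text{ with }H(x)\in K_s.\tag{9}$$

Let $R$ be the interior of a polyhedron on which one affine piece of $\Phi$, of slope $b$, is maximal. The function $\varphi-\langle b,\cdot\rangle$ is $\delta$-Lipschitz on $R$, so $\|H-b\|\le\delta$ everywhere on $R$. If $H(R)$ meets $K_s$, then $H(R)\subset K_{s/2}$ by (2).

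In that case let $x\in R$, and let $u$ be a recession direction of $R$. For each interior point $y$ of $K$ and each $t>0$,
$$\langle x+tu,\ y-H(x+tu)\rangle\le\psi(y).$$
Divide by $t$ and let $t\to\infty$. We find that $\langle u,\cdot\rangle$ attains its maximum over $K$ at a point of $K_{s/2}$, which forces $u_e=0$. A polyhedron is the sum of a bounded set and its recession cone, so $x_e$ is bounded on $R$. There are finitely many sets $R$, and (9) follows.

Put
$$k=\frac{2p-2-\beta}{p-1}\in[0,1),\qquad\Sigma_J=\sum_{j=0}^{J}2^{jk}.$$
Note that $(k-1)(p-1)=p-1-\beta$ and that $\Sigma_J\to\infty$.

The convex set $K_s$ contains $I$ and a segment of $E$. Hence $Q\{y\in K_s:\|\bar y\|\le d\}\ge cd^{p-1}$ for $d\le1$. Compare this with (9) and the bound (3) for $B(L,0,2^j)$. For every large $j$ we obtain points $x_j$ and $y_j=H(x_j)$ with
$$\|x_j\|\le2^j,\qquad|\langle x_j,e\rangle|\le L,\qquad\|\bar y_j\|\le C2^{j(k-1)}.$$
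Then $\psi(y_j)-\psi(y_{j-1})\le\langle x_j,y_j-y_{j-1}\rangle\le C2^{jk}$. Thus $\psi(y_J)\le C\Sigma_J$ for large $J$.

Let $A\ge1$. The constants below do not depend on $A$ or $J$. For $\xi\in N$ and $|t|\le A$,
$$-\varphi(2^J\xi+te)\le\psi(y_J)-\langle2^J\xi+te,\,y_J\rangle\le C(\Sigma_J+A).$$
Also $\varphi(\xi+te)\le CA$. Integrating along the direction $\xi$ and using (8), we get
$$\rho\int_1^{2^J}\|\bar H(T\xi+te)\|\,dT\le\varphi(\xi+te)-\varphi(2^J\xi+te)\le C(\Sigma_J+A),\tag{10}$$
where $\bar H$ is the component of $H$ orthogonal to $e$.

For $T\ge A$, the set $\{T\xi+te:\xi\in N,\ |t|\le A\}$ has volume $cAT^{p-1}$, and $f\ge cT^{-\beta}$ on it. On the other hand,
$$P\{\|\bar H\|\le d\}=Q\{\|\bar y\|\le d\}\le Cd^{p-1}.$$
Therefore $\|\bar H\|\ge cA^{1/(p-1)}T^{k-1}$ on at least half of the volume of that set. Averaging (10) over $\xi$ and $t$ gives
$$cA^{1/(p-1)}\int_A^{2^J}T^{k-1}\,dT\le C(\Sigma_J+A).$$
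Divide by $\Sigma_J$ and let $J\to\infty$. Whether $k=0$ or $k>0$, the result is $A^{1/(p-1)}\le C$. This is false for large $A$. ∎

A nondegenerate Student density with $\nu$ degrees of freedom satisfies (U) and (L) with $\beta=p+\nu$. It also satisfies the hypotheses of Proposition 2.3. Theorems 3.2 and 4.1 therefore give the following dichotomy.

**COROLLARY 4.2.** *Let $P$ be a nondegenerate $p$-variate Student law with $\nu>0$ degrees of freedom, let $Q$ be uniform on $K$, and let $\{Q_n\}$ be regular. If $\nu>p-2$, then $\Delta_n^*\to0$ almost surely. If $\nu\le p-2$, then $\Delta_n^*$ is bounded below by a positive constant depending only on $K$.*

## 5. INCONSISTENCY AT THE OBSERVATIONS

Theorem 4.1 leaves open the possibility that large errors occur only where there are no data. We now exclude this below the critical exponent. Throughout the section, (U) and (L) hold with $p<\beta<2p-2$, so that $p\ge3$. We put
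$$\kappa=\frac{2p-2-\beta}{p-2}\in(0,1).$$
The first two lemmas show that, at distance $T$ from the origin, $H$ passes from one end of $E$ to the other across a layer of width about $T^\kappa$.

**LEMMA 5.1.** *For every $s>0$ there is $C_s$ such that $\psi^T\le C_sT^\kappa$ on $K_s$ for all $T\ge1$, and*
$$|x_e|\le C_s\max(1,\|x\|)^\kappa\quad\text{whenever }H(x)\in K_s.$$

*Proof.* Suppose that the hypothesis of Lemma 3.1 holds with $n=\infty$ and $\kappa\le k\le1$. Since $Q(D)\ge c\lambda_p(D)$, part (b) and (3) give
$$\tau\le C(M/\sigma)^{2/p}T^{k'},\qquad k'=\frac{2k+2p-2-\beta}{p}=\kappa+\frac2p(k-\kappa).$$
Sum over dyadic $T$. The hypothesis then holds on the smaller set, with exponent $k'$ and constant $C_0(M/\sigma)^{2/p}$. Here $C_0\ge1$ is independent of $M,\sigma,k$, because $k'\ge\kappa>0$.

We may assume $s\le s_*$. Start from (1), with $k_0=1$ and $M_0=\max(1,2d_K)$. Perform $J$ steps, using $\sigma_j=2^{j-J-1}s$ for $j=0,\dots,J-1$. Since $\sum_j2\sigma_j<s$, we obtain $\psi^T\le M_JT^{k_J}$ on $K_s$, where $k_J\to\kappa$ and
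$$\log M_J\le\log M_0+\sum_{i\ge0}\Big(\frac2p\Big)^i\Big(\log C_0+\log\frac{2^{i+2}}s\Big).$$
The series converges because $p\ge3$. Letting $J\to\infty$ proves the first assertion. The second follows from the first, applied on $K_{s/2}$, and Lemma 3.1(a) with $\sigma=s/4$. ∎

For $M,T\ge1$ let $Z(T,M)=\{T\xi+te:\ \xi\in N,\ |t|\le MT^\kappa\}$.

**LEMMA 5.2.** (a) *For fixed $M$, the distance from $H(x)$ to $E$ tends to zero as $T\to\infty$, uniformly in $x\in Z(T,M)$. Moreover, there is $r(M)>0$ such that, for large $T$, all these points $H(x)$ are at distance at least $r(M)$ from both endpoints of $E$.*

(b) *For every $\varepsilon>0$ there is $M\ge1$ such that, for large $T$, we have $\|H(x)\|\le\varepsilon$ whenever $x\in Z(T,2M)$ and $x_e\ge MT^\kappa$.*

*Proof.* Let $x=T\xi+te\in Z(T,M)$ and $y=H(x)$, with $T$ so large that $\|x\|\le2T$. For $0<s\le s_*$ the point $-se$ belongs to $K_s$, and
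$$\psi(y)-\langle x,y\rangle=-\varphi(x)\le\psi^{2T}(-se)+ts.$$
By (8) and Lemma 5.1,
$$\psi(y)+\rho T\|\bar y\|-ty_e\le2C_sT^\kappa+ts.\tag{11}$$
Taking $s=s_*$, we find a constant $A_M$ such that
$$\psi(y)+T\|\bar y\|\le m:=A_MT^\kappa.\tag{12}$$
Thus $\|\bar y\|\to0$ uniformly, which proves the first claim in (a).

Fix $r>0$ and suppose that $\|y\|\le r$. Consider the points $z=T\zeta+qe$ with $\zeta\in N$ and $m/r\le q\le2m/r$, and put $w=H(z)$. By (8) and (12),
$$\rho T\|\bar w\|-qw_e\le\psi(w)-\langle z,w\rangle\le\psi(y)-\langle z,y\rangle\le4m.$$
By (8) we also have $-w_e\ge|w_e|-C\|\bar w\|$. Since $q=o(T)$, for large $T$ it follows that
$$\|\bar w\|\le\frac{8m}{\rho T},\qquad|w_e|\le4r.$$
The $P$-mass of the points $z$ cannot exceed the $Q$-mass of this cylinder. Hence
$$c\,\frac mr\,T^{p-1-\beta}\le C\Big(\frac mT\Big)^{p-1}r.$$
By the definition of $\kappa$, this says $r^2\ge cA_M^{2-p}$, with $c$ independent of $r$. So $\|y\|\le r$ is impossible for a small fixed $r$ and large $T$. The same argument applies at the other endpoint, since (12) is unaffected by moving the origin there and reversing $e$.

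For (b), apply (11) on $Z(T,2M)$. If $t\ge MT^\kappa$, it gives $-y_e\le2C_s/M+s$. Choose first $s$ and then $M$ so that the right side is at most $\varepsilon/2$. Since $\|\bar y\|\to0$ and $y_e\le C\|\bar y\|$, the claim follows. ∎

The next lemma describes the partner of one observation when the others are held fixed. Its use of an $(n-1)\times n$ transportation problem goes back to Sturmfels and Zelevinsky [13].

**LEMMA 5.3.** *Let $n\ge2$, and fix $x_2,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^p$. Let $W_j$ be the largest total inner product in a matching of $x_2,\dots,x_n$ with the targets of index different from $j$. Put*
$$\Phi(x)=\max_j\{\langle x,y_j\rangle+W_j\},$$
*and let $R_j$ be the convex set on which the index $j$ attains this maximum. For any $x_1$ and any optimal matching $\pi$ of $x_1,\dots,x_n$ with $y_1,\dots,y_n$, we have $x_i\in R_{\pi(i)}$ for every $i=1,\dots,n$.*

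*Proof.* An optimal matching maximizes the total inner product, so the case $i=1$ is clear.

Consider the transportation problem between the uniform measures on the indices $2,\dots,n$ and $1,\dots,n$. Duality gives numbers with $\alpha_i+\gamma_j\ge\langle x_i,y_j\rangle$, where equality holds on the support of an optimal coupling. Call a pair *tight* if equality holds for it.

A set of $l\ge1$ sources has mass $l/(n-1)>l/n$, so it has at least $l+1$ tight neighbours. By Hall's theorem, for each $j$ there is a matching of the sources which uses only tight pairs and avoids $j$. Hence
$$W_j=\sum_i\alpha_i+\sum_l\gamma_l-\gamma_j.$$
The restriction of $\pi$ to $\{2,\dots,n\}$ attains $W_{\pi(1)}$, so all its pairs are tight. For $i\ge2$ and every $j$, it follows that
$$\langle x_i,y_{\pi(i)}\rangle-\gamma_{\pi(i)}=\alpha_i\ge\langle x_i,y_j\rangle-\gamma_j.$$
This says that $x_i\in R_{\pi(i)}$. ∎

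In particular, if $\Phi$ is built from $U_2,\dots,U_n$, then $H_n(U_1)=\nabla\Phi(U_1)$ almost surely. By symmetry, all the partners $H_n(U_i)$ are almost surely unique.

**THEOREM 5.4.** *Assume (U) and (L) with $p<\beta<2p-2$. There are $\delta,c_0>0$ and $n_0$ such that, for every $n\ge n_0$ and every choice of $n$ target points in $\mathbb R^p$, the optimal matching of $U_1,\dots,U_n$ with those points satisfies*
$$\Pr\{\Delta_n>\delta\}\ge c_0.$$
*For any sequence of such target sets, $\limsup_n\Delta_n\ge\delta$ almost surely. Both statements also hold for random targets independent of $\{U_i\}$.*

*Proof.* We first fix the constants. In Lemma 5.2, let $r_0=r(1)$, take $M$ from part (b) with $\varepsilon=r_0/4$, and let $s=r(2M)/2$. Put
$$\delta=\min(r_0/4,\ c_Ks/3),\qquad L=C_{s/2},$$
where $C_{s/2}$ comes from Lemma 5.1. Since $0<\kappa<1$, we can choose $\Lambda\ge1/\rho$ with
$$L\Lambda^{-\kappa}+2M\Lambda^{\kappa-1}\le1.\tag{13}$$
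Let $T=A\,n^{1/(\beta-p+1-\kappa)}$. By (3), we can fix $A\ge1$ so that $P[B(L,\kappa,T)]\le1/(2n)$. Define
$$\begin{aligned}Z_1&=Z(\Lambda T,1),\\Z_2&=\{\Lambda^2T\xi+te:\ \xi\perp e,\ \|\xi-\xi_0\|\le\rho,\ M\le t/(\Lambda^2T)^\kappa\le2M\}.\end{aligned}$$
Both sets have volume of order $T^{p-1+\kappa}$, and $f$ has order $T^{-\beta}$ on them. Each therefore has $P$-mass of order $1/n$. For large $n$, Lemma 5.2 gives
$$\|H\|\ge r_0\ \text{ on }Z_1,\qquad\|H\|\le r_0/4\ \text{ and }\ \operatorname{dist}(H,K_s)\le\delta\ \text{ on }Z_2.\tag{14}$$
None of these choices involves the targets.

Build $\Phi$ from $U_2,\dots,U_n$ and the targets, as in Lemma 5.3, and let
$$F=\{x\in Z_1\cup Z_2:\ \nabla\Phi(x)\text{ exists and }\|\nabla\Phi(x)-H(x)\|>\delta\}.$$
This random set does not depend on $U_1$. Let $\Omega_n$ be the event that $\Delta_n\le\delta$ and no observation lies in $B(L,\kappa,T)$. We claim that
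$$P(F)\ge c/n\quad\text{on }\Omega_n.\tag{15}$$

Work on $\Omega_n$. For each distinct target point $b$, let $R_b$ be its convex set in Lemma 5.3, and choose an observation $u_b$ matched with $b$. The lemma gives $u_b\in R_b$. The interiors of the sets $R_b$ are disjoint and cover almost all of $\mathbb R^p$. On the interior of $R_b$ define
$$\Theta(z)=(1-\Lambda^{-1})u_b+\Lambda^{-1}z.$$
By convexity, $\Theta$ maps each interior into itself. It is therefore injective, leaves $\nabla\Phi$ unchanged, and multiplies volumes by $\Lambda^{-p}$.

Take $z\in Z_2\setminus F$ in the interior of $R_b$. Then $\|b-H(z)\|\le\delta$. Since $\Delta_n\le\delta$, we also have $\|H(u_b)-b\|\le\delta$. By (14) and (2), $H(u_b)\in K_{s/2}$. Lemma 5.1 and the absence of observations in $B(L,\kappa,T)$ now give
$$\|u_b\|\le T,\qquad|\langle u_b,e\rangle|\le LT^\kappa.$$
Put $x=\Theta(z)$. Since $\Lambda^{-1}\le\rho$, we have $\bar x\in\Lambda TN$. By (13),
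$$|x_e|\le LT^\kappa+2M\Lambda^{2\kappa-1}T^\kappa\le(\Lambda T)^\kappa.$$
Thus $x\in Z_1$, and so $\|H(x)\|\ge r_0$. On the other hand $\nabla\Phi(x)=b$ and $\|b\|\le r_0/4+\delta\le r_0/2$. Hence $x\in F$.

We have shown that $\lambda_p(F)\ge\Lambda^{-p}\lambda_p(Z_2\setminus F)$. It follows that $\lambda_p(F)\ge\Lambda^{-p}\lambda_p(Z_2)/2$, which proves (15).

If $\Pr\{\Delta_n>\delta\}\ge1/4$, we already have a bound of the required form. Otherwise $\Pr(\Omega_n)\ge1/4$. Let $Y$ count the indices $i$ for which $U_i\in Z_1\cup Z_2$ and $\|H_n(U_i)-H(U_i)\|>\delta$. By symmetry, the independence of $U_1$ and $F$, and (15),
$$\mathbb EY=n\,\mathbb E[P(F)]\ge c/4.$$
The variable $Y$ is at most the number of observations in $Z_1\cup Z_2$, which is binomial with bounded mean. So $\mathbb EY^2\le C$, and
$$\Pr\{\Delta_n>\delta\}\ge\Pr\{Y>0\}\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge c_0.$$

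For a deterministic sequence of target sets, the event that $\Delta_n>\delta$ infinitely often therefore has probability at least $c_0$. Up to null sets, it is invariant under finite permutations of the $U_i$. By the Hewitt–Savage law it has probability one. The statements for independent random targets follow by conditioning on them. ∎
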